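\documentclass[letterpaper,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\mC}{\mathbb{C}}
\newcommand{\mD}{\mathbb{D}}
\newcommand{\cD}{\overline{\mathbb{D}}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Linf}{\mathbf{L}_\infty}
\newcommand{\Hinf}{\mathbf{H}_\infty}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Five passive factors suffice for stably invertible loops with infinite gain margin, and four do not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A feedback loop of two invertible matrices tolerates every positive gain exactly when a phase type multiplier makes both matrices strictly accretive. Ringh, Mao, Chen, Qiu, and Khong carried this principle to linear time-invariant systems, using multipliers that need not be causal. This paper determines what is lost when causality is required. We give two-channel loops, stable for all positive gains, whose phase type multipliers must have arbitrarily many unstable poles. We then prove that every stable and stably invertible real-rational loop with infinite gain margin is a cascade of five strictly passive systems, with total phase arbitrarily close to the least possible. The number five is optimal: a two-channel loop of order four cannot even be approximated by cascades of four passive systems. In every dimension above one, some loops need at least four factors, and some need five to approach the least total phase. Without invertibility, no fixed number of real passive factors is enough.
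\end{abstract}

\section{Introduction}

A classical way to explain why a feedback loop remains stable at all positive gains is to exhibit it as an interconnection of two passive systems. For a stable and stably invertible rational loop with a single channel, this explanation is always available. The idea goes back to Brockett and Willems \cite{brockett}, and it underlies the theory of robust strict positive realness \cite{anderson}. The explanation is also available for static loops with any number of channels. Indeed, Ballantine and Johnson \cite{bj} showed that a matrix without eigenvalues in $(-\infty,0]$ is a product of two strictly accretive matrices.

Ringh, Mao, Chen, Qiu, and Khong \cite{ringh} recast the latter result as quadratic graph separation by a multiplier of phase type, i.e., one with vanishing diagonal blocks. They extended it to singular loops with a semi-simple zero eigenvalue, and then to multiple-input-multiple-output (MIMO) linear time-invariant (LTI) systems \cite[Prop.~III.1, Thms.~III.1 and III.3]{ringh}. The last step is taken one frequency at a time, and so it produces a multiplier in $\Linf$. In view of the scalar and static cases, it is natural to try to improve $\Linf$ to $\Hinf$. This would make every such loop a cascade of two passive systems.

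This paper shows that the improvement is impossible, and finds the statement that holds in its place. First, the number of unstable poles that a phase type multiplier needs is unbounded, even for $2\times2$ loops whose eigenvalues all equal one. Second, five strictly passive factors suffice for every stable and stably invertible real-rational loop with infinite gain margin. Third, four factors do not suffice in general, even if they may be irrational, complex, or nonstrictly passive. Hence the optimal number of factors, which is two for scalar loops and two for static loops, becomes five when loops are both dynamic and multivariable. If the factors must also come arbitrarily close to the least possible total phase, then five is optimal in each dimension $n\ge2$ separately.

There are several related lines of work. Noncausal multipliers and their factorization are standard in absolute stability \cite{zames}, and multipliers for real uncertainty are closely tied to $\mu$-analysis \cite{chou}. Factoring a multiplier yields two passive systems after a dynamic change of the loop variables, which is consistent with our results (see Remark~\ref{rem:similarity}). Pairs of strictly accretive factors also appear in a recent parametrization of the controllers that stabilize a segment of plants \cite{jqiu}. The number five recalls Ballantine's theorem that a real matrix with positive determinant is a product of five positive definite matrices \cite{ballantine}, which has lately been used in control \cite{abdelgalil}. Our lower bound has a different cause, since at each fixed frequency our loops are products of only two strictly accretive matrices.

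Finally, the upper bound uses an idea from algebraic K-theory. Over a commutative ring of stable rank one, a matrix of determinant one is a product of four unitriangular matrices \cite{vavilov}; see \cite{ivarsson} for holomorphic matrices. That theorem does not cover real stable transfer functions, because of the parity interlacing obstruction \cite{youla}. We show that infinite gain margin removes this obstruction. To the best of our knowledge, the number of passive factors needed for MIMO loops has not been determined before.

The paper is organized as follows. Section~\ref{sec:background} collects definitions and one estimate. Section~\ref{sec:multipliers} treats the causality of multipliers, and Section~\ref{sec:cascades} contains the bounds on the number of factors. Section~\ref{sec:example} works out a small example, and Section~\ref{sec:conclusions} concludes. The longer proofs are in the appendix.

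\section{Background and notation}\label{sec:background}

\paragraph*{Notation}
We write $j$ for the imaginary unit, $\mD$ for the open unit disc, $\cD$ for its closure, $\mT$ for the unit circle, and $J:=[-1,1]$. Norms are Euclidean for vectors and spectral for matrices, and $\re A:=(A+A^*)/2$. A square matrix is \emph{accretive} if $\re A\succeq0$, and \emph{strictly accretive} if $\re A\succ0$. A triangular matrix with ones on the diagonal is called unitriangular. For $x,y\in\mC^2$, $\det[x,y]$ is the determinant of the matrix with columns $x,y$.

Transfer functions are written in the variable
\[
z=\frac{1-s}{1+s},
\]
which maps the closed right half-plane, including $\infty$, onto $\cD$. Accordingly, $\Linf$ and $\Hinf$ refer to $\mT$ and $\mD$. The stable proper real-rational transfer functions become the ring $\cR$ of real-rational functions without poles in $\cD$.

\subsection{Infinite gain margin and phase type multipliers}

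Let $\cL_n$ be the set of all $L\in\cR^{n\times n}$ such that
\[
L^{-1}\in\cR^{n\times n},\qquad (I+\tau L)^{-1}\in\cR^{n\times n}\ \text{ for all }\tau>0.
\]
These are the stable and stably invertible loops with infinite gain margin. Equivalently, $L(z)$ has no eigenvalue in $(-\infty,0]$ for any $z\in\cD$. In particular, $\cL_n$ is open in $\cR^{n\times n}$ with respect to the $\Hinf$ norm.

For a phase type multiplier $\left[\begin{smallmatrix}0&H\\H^*&0\end{smallmatrix}\right]$ with $H\in\Linf^{n\times n}$, the separation conditions for systems $G,K$ in \cite[Thm.~III.3]{ringh} read
\begin{equation}\label{eq:mult}
HG+G^*H^*\succeq\varepsilon G^*G,\qquad H^*K+K^*H\succeq0
\end{equation}
on $\mT$, with $\varepsilon>0$. We refer to $H$ itself as the multiplier.

\subsection{Passive systems and their phases}

An \emph{accretive function} is an analytic matrix function on $\mD$ with accretive values. It need not be rational, real, or bounded, so the transfer function of any passive LTI system qualifies. A \emph{strictly passive system} is a $Z\in\cR^{n\times n}$ that is strictly accretive on $\cD$. Our upper bound uses the narrow class, and our lower bounds for $\cL_n$ allow the wide one.

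For an accretive function with strictly accretive values, let
\[
\phi(Z):=\sup\{|\arg x^*Z(z)x| : z\in\mD,\ x\neq0\}.
\]
This is the supremum of the absolute phases of $Z$ in the sense of \cite{wang}. It is unchanged by inversion and by constant congruence.

For $L\in\cL_n$, the principal logarithm $\log L$ is analytic near $\cD$ and real on $J$. Set
\[
\theta(L):=\frac1n\max_{z\in\cD}|\im\tr\log L(z)|<\pi .
\]
If $L=Z_1\cdots Z_k$ with strictly passive factors, then $\tr\log L=\sum_i\tr\log Z_i$, because both sides are logarithms of $\det L$ that are real at $0$. Since eigenvalues lie in the numerical range, it follows that
\begin{equation}\label{eq:budget}
\phi(Z_1)+\dots+\phi(Z_k)\ge\theta(L).
\end{equation}

The lower bounds rest on the following form of Harnack's inequality. Part (iii) is useful because its bound does not depend on the condition number of $Z(0)$.

\begin{lemma}\label{lem:harnack}
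Let $Z$ be an accretive function, let $P=\re Z(0)$, and let $h(z)=2|z|/(1-|z|)$.
\begin{enumerate}
\item[(i)] For all vectors $x,y$ and all $z\in\mD$,
\[
|x^*(Z(z)-Z(0))y|\le h(z)\,(x^*Px)^{1/2}(y^*Py)^{1/2}.
\]
\item[(ii)] The range of $Z(z)$ does not depend on $z\in\mD$.
\item[(iii)] If $Z(0)$ is invertible, with singular value decomposition $U\Sigma V^*$, then
\[
Z(z)=U\Sigma^{1/2}B(z)\Sigma^{1/2}V^*,
\]
where $B$ is analytic and every entry of $B(z)-I$ has modulus at most $h(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the Herglotz representation,
\[
Z(z)-Z(0)=\int_\mT\frac{2z}{\zeta-z}\,d\mu(\zeta),
\]
where $\mu$ is a positive semidefinite matrix measure of total mass $P$. The Cauchy--Schwarz inequality gives (i).

If $x^*Z(0)=0$, then $x^*Px=0$, and hence $x^*Z(z)\equiv0$ by (i). An automorphism of $\mD$ moves any point to $0$, which proves (ii).

The columns of $U$ and $V$ satisfy $u_i^*Pu_i\le\|u_i^*Z(0)\|=\sigma_i$ and $v_\ell^*Pv_\ell\le\|Z(0)v_\ell\|=\sigma_\ell$. Thus (iii) is (i) with $x=u_i$ and $y=v_\ell$.
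\end{proof}

\section{Noncausality of phase type multipliers}\label{sec:multipliers}

It is enough to consider $G=I$. If $H\in\Hinf^{n\times n}$ satisfies \eqref{eq:mult}, then $H^{-1}\in\Hinf^{n\times n}$, and by congruence $K=(KH^{-1})H$ is a product of two accretive functions. Conversely, if $K=Z_1Z_2$ with strictly passive factors, then $H=Z_2$ satisfies \eqref{eq:mult}. The next result shows that a causal multiplier need not exist, and that permitting a fixed number of unstable poles does not help.

\begin{theorem}\label{thm:poles}
Let $m\ge1$ be an integer, let $c>4$, and let
\begin{equation}\label{eq:K}
G=I_2,\qquad K=I_2+cN,\qquad N=\begin{bmatrix}z^m&-z^{2m}\\1&-z^m\end{bmatrix}.
\end{equation}
Then $K\in\cL_2$. If $H\in\Linf^{2\times2}$ satisfies \eqref{eq:mult} almost everywhere, and $q$ is a nonzero polynomial such that $qH$ or $qH^*$ belongs to $\Hinf^{2\times2}$, then $\deg q\ge m$.

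In particular, every rational multiplier has at least $m$ poles, counted with multiplicity, in each of the open left and right halves of the $s$-plane. This bound is attained.
\end{theorem}

\begin{proof}
Since $N^2=0$, both eigenvalues of $K$ equal one, and $K^{-1}=I-cN$. By congruence, the second inequality in \eqref{eq:mult} is equivalent to accretivity of $HK^{-1}$.

Suppose that $k:=\deg q<m$. Let $Z=|q|^2H$ or $Z=|q|^2H^*$, according to which of $qH$, $qH^*$ is in $\Hinf^{2\times2}$. Then $Z\in z^{-k}\Hinf^{2\times2}$. Almost everywhere on $\mT$, $Z$ is strictly accretive and, for one choice of sign, $Y=Z(I\pm cN)$ is accretive. For $f=Z_{22}$ and $g=Y_{22}$ we have
\[
g-f=\mp cz^m(f+z^mZ_{21})\in z\Hinf .
\]
Hence $f$ and $g$ have the same mean $f_0$, and $\re f_0>0$. Moreover, $z^mZ_{21}$ has mean zero, so the $m$th Fourier coefficient of $\re(g-f)$ is $\mp cf_0/2$. Since $\re f$ and $\re g$ are nonnegative with mean $\re f_0$, we get $c|f_0|/2\le2\re f_0$. This contradicts $c>4$.

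For attainment, take $0<\eta<c^{-2}$ and
\begin{equation}\label{eq:H}
H=\begin{bmatrix}1+\eta&(\eta-1)z^m\\(\eta-1)z^{-m}&1+\eta\end{bmatrix}.
\end{equation}
For $z\in\mT$, use the orthonormal basis $(z^m,1)^T/\sqrt2$, $(1,-z^{-m})^T/\sqrt2$. In this basis $H=2\diag(\eta,1)$ and $K=\left[\begin{smallmatrix}1&2c\\0&1\end{smallmatrix}\right]$, so $H^*K+K^*H=4\left[\begin{smallmatrix}\eta&\eta c\\\eta c&1\end{smallmatrix}\right]\succ0$. The poles of $H$ are at $s=\pm1$, with multiplicity $m$ each.
\end{proof}

\begin{remark}\label{rem:similarity}
Let $G=I$, and suppose that a multiplier is factored on $\mT$ as $H^*=M_1^*M_2$, with $M_1,M_2$ invertible in $\Hinf^{n\times n}$ (cf.~\cite{zames}). Then
\[
M_2KM_2^{-1}=(M_2KM_1^{-1})(M_1M_2^{-1})
\]
is a product of two accretive functions. A noncausal multiplier thus factors a dynamically similar loop. The next section concerns the loop itself.
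\end{remark}

\section{Cascades of passive systems}\label{sec:cascades}

Since two passive factors are not enough, we ask how many are. A priori, the answer could grow with the dimension or with the order of the loop.

\subsection{Sufficiency of five factors}

\begin{theorem}\label{thm:five}
Let $n\ge1$, $L\in\cL_n$, and $\varepsilon>0$. Then
\[
L=Z_1Z_2Z_3Z_4Z_5,
\]
where $Z_5$ is a constant positive diagonal matrix and $Z_1,\dots,Z_4$ are strictly passive systems with $\phi(Z_i)\le\theta(L)/4+\varepsilon$.
\end{theorem}

\begin{proof}
See Appendix~A.
\end{proof}

By \eqref{eq:budget}, no number of strictly passive factors can bring the total phase below $\theta(L)$. If $\det L=1$, then $\theta(L)=0$, and the five factors can have arbitrarily small phases. The theorem describes the structure of $\cL_n$ and is not a stability test: $-I_2$ is also a product of five positive definite matrices \cite{ballantine}.

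\subsection{Lower bounds on the number of factors}

The loops in the next theorem have determinant one. Five factors with arbitrarily small phases therefore represent them exactly. In case (i), four factors with the full range of passive phases cannot even approximate them.

\begin{theorem}\label{thm:four}
Let $F(w)=I_n+v(w)u(w)^T$, where either
\begin{enumerate}
\item[(i)] $n=2$, $k=4$, and
\[
v=(w^2+1,\ w)^T,\qquad u=(w,\ -w^2-1)^T;\quad\text{or}
\]
\item[(ii)] $n\ge2$, $k=3$, and
\[
v=(w,\dots,w^n)^T,\qquad u=(w^{n-1},\dots,w,\ 1-n)^T.
\]
\end{enumerate}
Then $L_R(z):=F(Rz)$ belongs to $\cL_n$ for all $R>0$. Moreover, there exist $R_0,\delta>0$ such that
\[
\sup_{z\in\mD}\|L_R(z)-Z_1(z)\cdots Z_k(z)\|\ge\delta
\]
for all $R\ge R_0$ and all accretive functions $Z_1,\dots,Z_k$.
\end{theorem}

\begin{proof}
See Appendix~B.
\end{proof}

In case (i), $L_R$ has McMillan degree four and $\det(I+\tau L_R)=(1+\tau)^2$. Since $\delta>0$, five factors are needed on a nonempty open subset of $\cL_2$. The repeated eigenvalue is therefore not essential.

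When the phase bound is retained, the number five in Theorem~\ref{thm:five} is optimal in every dimension above one.

\begin{theorem}\label{thm:phase}
Let $n\ge2$, $\mu=1+z/n$, $w=4z-2$, and
\begin{gather*}
u=(w^n+1,\ w,\dots,w^{n-1})^T,\quad v=(1,0,\dots,0,-w)^T,\\
L=\mu I_n+(\mu^{1-n}-\mu)vu^T .
\end{gather*}
Then $L\in\cL_n$ and $\theta(L)=0$. There is an $\varepsilon_n>0$ such that $L$ is not a product of four accretive functions with strictly accretive values and $\phi(Z_i)\le\varepsilon_n$.
\end{theorem}

\begin{proof}
See Appendix~C.
\end{proof}

\begin{corollary}\label{cor:numbers}
Let $k_n$ be the least $k$ such that every $L\in\cL_n$ is a product of $k$ strictly passive systems. Then
\[
k_1=2,\qquad k_2=5,\qquad 4\le k_n\le5\quad(n\ge3).
\]
If it is also required that $\sum_i\phi(Z_i)$ can be made arbitrarily close to $\theta(L)$, then the least such $k$ is five for every $n\ge2$.
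\end{corollary}

\begin{proof}
Identity factors can always be added, so the claims for $n\ge2$ follow from the three theorems. The case $n=1$ is classical. Write $L=\rho\cdot(L/\rho)$, where $\rho$ is a sufficiently accurate Taylor polynomial of $L^{1/2}$, and note that $(1+0.9z)^2\in\cL_1$ is not passive.
\end{proof}

\subsection{Singular loops}

The setting of \cite[Thm.~III.3]{ringh} also admits a semi-simple zero eigenvalue. In that generality there is no bound on the number of real passive factors.

\begin{proposition}\label{prop:singular}
For every integer $m\ge1$ there is an $L\in\cR^{2\times2}$, with eigenvalues $0$ and $1$ at every point of $\cD$, that is not a product of $m$ accretive functions which are real on $(-1,1)$.
\end{proposition}

\begin{proof}
Define real polynomials $v_1,v_2$ by $v_1\pm jv_2=(1\pm jz)^{2m}$. They have no common zero, so there is a real polynomial vector $u$ with $u^Tv=1$, where $v=(v_1,v_2)^T$. Let $L=vu^T$. As $x$ runs through $(-1,1)$, the vector $v(x)$ turns through the angle $m\pi$.

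Suppose that $L=Z_1\cdots Z_m$. By Lemma~\ref{lem:harnack}(ii), each factor has constant range. Let $Z_i$ be the first singular factor, and let the real vector $e$ span its range. Then $v(x)$ is parallel to $Z_1(x)\cdots Z_{i-1}(x)e$. Each of these $i-1$ invertible factors turns the vector on which it acts by an angle in $[-\pi/2,\pi/2]$, and this angle is continuous in $x$. Hence $m\pi\le(i-1)\pi$, a contradiction.
\end{proof}

\section{A worked example}\label{sec:example}

With $m=1$ and $c=5$, \eqref{eq:K} is the second-order system
\[
K=\begin{bmatrix}\dfrac{6-4s}{1+s}&-\dfrac{5(1-s)^2}{(1+s)^2}\\[3mm]5&\dfrac{6s-4}{1+s}\end{bmatrix},
\]
for which $\det(I+\tau K)=(1+\tau)^2$. By Theorem~\ref{thm:poles}, a search over stable multipliers for the pair $(I,K)$ is infeasible at every order. On the other hand, taking $\eta=1/27$ in \eqref{eq:H} and rescaling gives the noncausal multiplier $\left[\begin{smallmatrix}14&-13z\\-13/z&14\end{smallmatrix}\right]$. Moreover,
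\[
K=\frac19\begin{bmatrix}1&3z\\0&3\end{bmatrix}
\begin{bmatrix}3&0\\5&3\end{bmatrix}
\begin{bmatrix}3&-3z\\0&1\end{bmatrix}.
\]
A triangular $2\times2$ matrix with positive diagonal entries $\alpha,\beta$ and off-diagonal entry $\gamma$ is strictly accretive if $|\gamma|^2<4\alpha\beta$. All three factors pass this test on $\cD$, so this loop needs exactly three strictly passive factors.

\section{Conclusions}\label{sec:conclusions}

For MIMO systems, the phase type multipliers of \cite{ringh} cannot be restricted to causal ones, or to ones with a bounded number of unstable poles. For stably invertible loops with infinite gain margin, the causal counterpart is a cascade of five strictly passive systems, and five is the best dimension-free number.

We have not decided whether $k_n$ is four or five for $n\ge3$, when no phase bound beyond passivity is imposed. The constants $R_0$, $\delta$, and $\varepsilon_n$ come from compactness and are not explicit. It would also be useful to bound the order and conditioning of the five factors.

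\appendix

\subsection{Proof of Theorem~\ref{thm:five}}

The ring $\cR$ is a principal ideal domain. Two of its elements are coprime if and only if they have no common zero in $\cD$. A \emph{positive unit} is an element of $\cR$ that has no zero in $\cD$ and is positive on $J$. The first lemma is the parity interlacing construction of \cite{youla}, with an added approximation property.

\begin{lemma}\label{lem:pip}
Let $a,b\in\cR$ be coprime, with $a>0$ at every zero of $b$ in $J$. Then $a+tb$ is a positive unit for some $t\in\cR$. If $a>0$ on all of $J$, then $\max_J|t|$ can be made arbitrarily small.
\end{lemma}

\begin{proof}
If $b\equiv0$, take $t=0$. Otherwise, choose logarithms of $a$ near the zeros of $b$ in $\cD$, conjugate at conjugate zeros and real at real ones. Let $g$ be a real polynomial that interpolates them to the multiplicities of these zeros. Then $t=(e^g-a)/b$ is analytic near $\cD$ and real on $J$, and $a+tb=e^g$. Replacing $t$ by a sufficiently accurate Taylor polynomial proves the first claim.

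If $a>0$ on $J$, then $(\log a-g)/b$ extends continuously to $J$. Approximate it on $J$ by a real polynomial $p$, with error $\eta(x)$, and use $g+bp$ in place of $g$. Before truncation we then have $t=a(e^{b\eta}-1)/b$ on $J$. This tends uniformly to zero as $\max_J|\eta|\to0$.
\end{proof}

\begin{lemma}\label{lem:pivot}
Let $M=\left[\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right]\in\cR^{2\times2}$, with $a>0$ on $J$, and let $\det M$ and $\psi$ be positive units. Then there exist $p,q\in\cR$ and a constant $\gamma>0$ such that
\[
\begin{bmatrix}1&p\end{bmatrix}M\begin{bmatrix}1\\q\end{bmatrix}=\gamma\psi .
\]
\end{lemma}

\begin{proof}
The entries $c,d$ are coprime. If $d\equiv0$, take $q=0$, $\gamma=1$, and $p=(\psi-a)/c$.

Otherwise, let $x_1<\dots<x_r$ be the zeros of $d$ in $J$, if there are any. For each $i$ with $c(x_i)c(x_{i+1})<0$, choose a zero $y_i\in(x_i,x_{i+1})$ of $c$. At $y_i$ we have $ad=\det M>0$, so $d(y_i)>0$. Choose $\gamma>0$ so large that
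\[
g:=\det M-\gamma\psi d
\]
is negative at all $y_i$. Since $g(x_i)>0$, there is a zero $\xi_i\in(x_i,y_i)$ of $g$.

Let $f_0=\pm\prod_i(z-\xi_i)$, where the product is over these indices $i$. Then $f_0$ divides $g$ and is coprime to $d$. With the right choice of sign, $f_0c>0$ at all of $x_1,\dots,x_r$.

Choose $e\in\cR$ with $ef_0\equiv1 \pmod d$. Lemma~\ref{lem:pip}, applied to $ec$ and $d$, gives a unit $f_1\equiv ec\pmod d$. Thus
\[
f:=f_0f_1=c+dq
\]
for some $q\in\cR$, and $f$ divides $g$. Now
\[
d(a+bq-\gamma\psi)=g+bf,
\]
and $f$ is coprime to $d$. Hence $a+bq-\gamma\psi=-pf$ for some $p\in\cR$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:five}]
We transform $L$ successively into matrices $ULV$, where $U$ is upper and $V$ is lower unitriangular over $\cR$. Let $\Delta_1,\dots,\Delta_n$ be the leading principal minors of the current matrix, and let $\Delta_0=1$. Throughout, $\Delta_n=\det L$ is a positive unit.

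\emph{Step 1: making the minors positive on $J$.}
For $x\in J$, the principal square root $Q=L(x)^{1/2}$ is real and has its eigenvalues in the open right half-plane. Let $X\succ0$ solve $QX+XQ^T=I$. Then
\[
A_1=QX,\qquad A_2=X^{-1}Q=X^{-1}A_1X^{-1}
\]
are real, strictly accretive, and continuous in $x$, and $L=A_1A_2$. This is a continuous version of the factorization in \cite{bj}.

All principal minors of $A_1$ and $A_2$ are positive. Gaussian elimination from the last diagonal entry therefore gives continuous factorizations $A_1=U_1\Lambda$ and $A_2=\Upsilon V_2$. Here $U_1$ is upper and $V_2$ lower unitriangular, while $\Lambda$ is lower and $\Upsilon$ upper triangular with positive diagonal. The leading principal minors of $U_1^{-1}LV_2^{-1}=\Lambda\Upsilon$ are positive on $J$. They remain so when the off-diagonal entries of $U_1^{-1}$ and $V_2^{-1}$ are approximated on $J$ by real polynomials, keeping the triangular forms.

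\emph{Step 2: making the minors positive units.}
We proceed for $k=n-1,\dots,1$, assuming that $\Delta_{k+1},\dots,\Delta_n$ are positive units. Adding $t_i$ times row $k+1$ to row $i$, for $i\le k$, preserves these minors and changes $\Delta_k$ into $\Delta_k+\sum_it_i\Gamma_i$. Up to sign, $\Gamma_1,\dots,\Gamma_k,\Delta_k$ are the cofactors of the last column of the leading block of size $k+1$. Expansion along that column gives $\beta_0,\dots,\beta_k\in\cR$ with
\[
\beta_0\Delta_k+b=\Delta_{k+1},\qquad b:=\sum_{i=1}^k\beta_i\Gamma_i .
\]
Thus $\Delta_k$ and $b$ are coprime. Take $t_i=t\beta_i$, with $t$ from Lemma~\ref{lem:pip}. The new $\Delta_k$ is a positive unit. If $t$ is small enough on $J$, then $\Delta_1,\dots,\Delta_{k-1}$ stay positive on $J$.

\emph{Step 3: prescribing the minors.}
Fix a small $\eta>0$. Let $\rho$ be a Taylor polynomial of $\exp(\frac1{4n}\tr\log L)$, so accurate that $\rho$ is a positive unit and, on $\cD$,
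\[
|\arg\rho|\le\theta(L)/4+\eta,\qquad|\rho^{-4n}\det L-1|\le\eta .
\]
For $k=1,\dots,n-1$ in turn, let $M$ be the Schur complement of the leading block of size $k-1$ in the leading block of size $k+1$. Its entries lie in $\cR$, and both $M_{11}=\Delta_k/\Delta_{k-1}$ and $\det M=\Delta_{k+1}/\Delta_{k-1}$ are positive units.

Take $p,q$ from Lemma~\ref{lem:pivot} with $\psi=\rho^4$. Add $p$ times row $k+1$ to row $k$, and $q$ times column $k+1$ to column $k$. Of the leading minors only $\Delta_k$ changes, and $\Delta_k/\Delta_{k-1}$ becomes a positive constant times $\rho^4$.

After these operations, Gaussian elimination over $\cR$ yields
\[
ULV=\rho^4\,V'ECU'.
\]
Here $V'$ is lower and $U'$ upper unitriangular, $C$ is a constant positive diagonal matrix, and $E=\diag(1,\dots,1,\rho^{-4n}\det L)$. Consequently, $L=\rho^4T_1T_2T_3T_4C$ with
\begin{align*}
T_1&=U^{-1},&T_2&=V'E,\\
T_3&=CU'C^{-1},&T_4&=CV^{-1}C^{-1}.
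\end{align*}

\emph{Step 4: passive factors.}
Each $T_i$ is triangular and bounded on $\cD$, with diagonal part within $\eta$ of $I$. Hence there is a constant matrix $D_i=\diag(1,r_i,\dots,r_i^{n-1})$, with $r_i>0$ large or small, such that
\[
\|D_iT_iD_i^{-1}-I\|\le2\eta\quad\text{on }\cD .
\]
Define $P_0=I$ and $P_i=D_i^2P_{i-1}^{-1}$, and set
\[
Z_i=\rho P_{i-1}T_iP_i^{-1}\quad(i\le4),\qquad Z_5=P_4C .
\]
The product of these five factors is $L$. For $i\le4$ we have
\[
Z_i=\rho\,S_i(D_iT_iD_i^{-1})S_i,\qquad S_i:=P_{i-1}D_i^{-1},
\]
and $S_i$ is a constant positive diagonal matrix. Thus, for $x\ne0$ and $z\in\cD$, the number $x^*Z_i(z)x$ is nonzero, and its argument has modulus at most $\theta(L)/4+\eta+\arcsin2\eta$. Since $\theta(L)<\pi$, the theorem follows by taking $\eta$ small.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:four}}

In both cases $u^Tv=0$. All eigenvalues of $F$ therefore equal one, and $L_R\in\cL_n$.

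The lower bounds use a rescaling argument of the kind familiar from the theory of normal families \cite{zalcman}. If the claim fails, there are $R_\nu\to\infty$ and accretive functions $Z_1,\dots,Z_k$, depending on $\nu$, such that
\begin{equation}\label{eq:limit}
F_\nu(w):=Z_1(w/R_\nu)\cdots Z_k(w/R_\nu)\longrightarrow F(w).
\end{equation}
Limits and $o(\cdot)$ terms are uniform on compact subsets of the $w$-plane. We pass to subsequences freely, and often omit $\nu$. Statements about analyticity and invertibility are meant on any fixed disc, for large $\nu$.

Since $F(0)$ is invertible, so is each $Z_i(0)$. Lemma~\ref{lem:harnack}(iii) then gives
\begin{equation}\label{eq:svd}
Z_i(w/R_\nu)=U_i\Sigma_i^{1/2}B_i(w)\Sigma_i^{1/2}V_i^*,
\end{equation}
where $B_i=I+o(1)$ and $B_i(0)=I$.

\begin{proof}[Proof in case (ii)]
Inverting \eqref{eq:svd} shows that
\[
Z_i(w/R_\nu)^{-1}=Z_i(0)^{-1}+o(\|Z_i(0)^{-1}\|).
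\]
After division by $\|Z_i(0)^{-1}\|$, the inverses of the first and third factors thus converge to constant matrices $A$ and $C$ of norm one. For every $w\in\mC$, the matrix $AF(w)C$ is a limit of positive multiples of $Z_2(w/R_\nu)$, and is therefore accretive.

A polynomial with nonnegative real part on $\mC$ is constant. Hence $x^*AFCx$ is constant for every $x$, and so is $AFC$. Since $v(0)=0$, this gives $(Av)(u^TC)\equiv0$. However, the entries of $v$ are linearly independent polynomials, and so are those of $u$. Thus $Av\not\equiv0$ and $u^TC\not\equiv0$, a contradiction.
\end{proof}

Case (i) needs two lemmas. The first identifies a divisibility relation that $F$ never satisfies. We will show that a limit of four factors would have to satisfy it.

\begin{lemma}\label{lem:div}
Let $F$ be as in case (i), and let $a,b\in\mC^2$ be nonzero. Then the polynomial $f=\det[b,Fa]$ is nonconstant. Moreover, there is no $\lambda\in\mC$ for which $f$ divides both entries of $Fa-\lambda b$.
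\end{lemma}

\begin{proof}
The polynomials $\alpha=\det[a,v]$ and $\beta=\det[b,v]$ have degree one or two, and $Fa=a+\alpha v$. Hence $f=\det[b,a]+\alpha\beta$ has larger degree than both $\alpha$ and $\beta$.

If $f$ divides $Fa-\lambda b$, then it divides $\det[Fa-\lambda b,v]=\alpha-\lambda\beta$. This forces $\alpha=\lambda\beta$, that is, $a=\lambda b$. Then $f=\alpha\beta$ divides $\alpha v$, so $\beta$ divides both $w^2+1$ and $w$. This is impossible.
\end{proof}

\begin{lemma}\label{lem:norm}
Let $S_i=\diag(1,t_i)$, where $0<t_2\le t_1\le1$ and $t_2\le t_3\le1$. Let $C_i=S_iW_iS_{i+1}$ for $i=1,2$, with $W_i$ unitary. Then
\[
\|C_2^{-1}C_1^{-1}\|\ge\tfrac15\|C_2^{-1}\|\,\|C_1^{-1}\|.
\]
\end{lemma}

\begin{proof}
For $2\times2$ matrices, $\|C^{-1}\|=\|C\|/|\det C|$. It is therefore enough to show that $\|C_1C_2\|\ge\frac15\|C_1\|\|C_2\|$. The columns $c_1,c_2$ of $C_1$ and the rows $r_1,r_2$ of $C_2$ satisfy
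\[
\|c_1\|\ge t_1\ge t_2\ge\|c_2\|,\qquad\|r_1\|\ge t_3\ge t_2\ge\|r_2\| .
\]
If $\|c_1\|\ge2t_2$, then
\[
\|c_1r_1+c_2r_2\|\ge\tfrac12\|c_1\|\|r_1\|\ge\tfrac14\|C_1\|\|C_2\| .
\]
Otherwise $\|C_1\|^2\le5t_2^2\le5t_1t_2=5|\det C_1|$. The smallest singular value of $C_1$ is then at least $\|C_1\|/5$, and the inequality follows again.
\end{proof}

\begin{proof}[Proof in case (i)]
\emph{Step 1: a normal form.}
Write $\Sigma_i^{1/2}$ as a positive multiple of $S_i=\diag(1,t_i)$, where $0<t_i\le1$, and put $S_0=S_5=I$. By \eqref{eq:svd},
\[
F_\nu=T\,B_3C_3B_4C_4,\qquad T:=\kappa\,C_0B_1C_1B_2C_2 .
\]
Here $\kappa>0$ and $C_i=S_iW_iS_{i+1}$ do not depend on $w$, and each $W_i$ is unitary.

Let $E=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. The map $Z(z)\mapsto EZ(-z)^TE$ preserves accretivity and the singular values at $0$. It also reverses products and fixes $F$. We may therefore assume that $\min\{t_1,\dots,t_4\}$ equals $t_1$ for all $\nu$, or equals $t_2$ for all $\nu$.

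Call a sequence of analytic vector functions $x$ \emph{steady} if $x(0)\ne0$ and $x(w)=x(0)+o(\|x(0)\|)$. Steadiness is preserved by each of the following operations:
\begin{enumerate}
\item[(a)] multiplication by $B=I+o(1)$ with $B(0)=I$;
\item[(b)] multiplication by invertible constant matrices $C$ with $\|Cx(0)\|\ge\frac15\|C\|\|x(0)\|$.
\end{enumerate}
We say that $\xi\neq0$ maximizes $C$ if $\|C\xi\|=\|C\|\|\xi\|$.

\emph{Step 2: two steady vectors.}
We construct unit vectors $a_\nu,b_\nu$ and steady sequences $x,y$ such that
\begin{equation}\label{eq:xy}
Tx=F_\nu a_\nu,\qquad Ty=b_\nu+o(1).
\end{equation}
Choose $a_\nu$ so that $C_4a_\nu$ maximizes $C_3$. By (a) and (b), $x=B_3C_3B_4C_4a_\nu$ is steady.

Suppose first that $t_2$ is minimal. Choose $b_\nu$ so that $\xi=C_0^{-1}b_\nu$ maximizes $C_2^{-1}C_1^{-1}$. Lemma~\ref{lem:norm} implies
\begin{align*}
\|C_1^{-1}\xi\|&\ge\tfrac15\|C_1^{-1}\|\|\xi\|,\\
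\|C_2^{-1}C_1^{-1}\xi\|&\ge\tfrac15\|C_2^{-1}\|\|C_1^{-1}\xi\|.
\end{align*}
Hence $y=\kappa^{-1}C_2^{-1}B_2^{-1}C_1^{-1}B_1^{-1}\xi$ is steady, and $Ty=b_\nu$.

Suppose next that $t_1$ is minimal. Factor $B_1=\Lambda\Upsilon$, with $\Lambda$ lower triangular and $\Upsilon$ upper unitriangular. Both factors are $I+o(1)$ and equal $I$ at $0$. The same holds for
\[
B_0:=C_0\Lambda C_0^{-1}\qquad\text{and}\qquad B':=C_1^{-1}\Upsilon C_1 .
\]
Indeed, the off-diagonal entry of $S_1\Lambda S_1^{-1}$ is $t_1\Lambda_{21}$, and $\|B'-I\|\le|\Upsilon_{12}|t_1/t_2\le|\Upsilon_{12}|$. We now have
\[
T=\kappa B_0C_0C_1B'B_2C_2 .
\]
Choose $b_\nu$ so that $(C_0C_1)^{-1}b_\nu$ maximizes $C_2^{-1}$. Then $y=T^{-1}B_0b_\nu$ is steady, and $Ty=b_\nu+o(1)$. This proves \eqref{eq:xy}.

\emph{Step 3: passing to the limit.}
Let $a_\nu\to a$ and $b_\nu\to b$. Then
\[
f_\nu:=\det[Ty,Tx]\longrightarrow f:=\det[b,Fa].
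\]
Let $e$ be a unit vector orthogonal to $y(0)$, and put $\varrho=\|x(0)\|/\|y(0)\|$. By Cramer's rule,
\[
x=gy+\frac{\det[y,x]}{\det[y,e]}\,e,\qquad g:=\frac{\det[x,e]}{\det[y,e]} .
\]
Steadiness shows that $\det[y,e]$ does not vanish, and that $g=g(0)+o(\varrho)$. Multiplying by $T$ gives
\begin{equation}\label{eq:division}
Tx-g\,Ty=f_\nu r_\nu,\qquad r_\nu:=\frac{Te}{\det T\,\det[y,e]},
\end{equation}
where $r_\nu$ is analytic.

By Lemma~\ref{lem:div}, $f$ is nonconstant. Fix a closed disc $\Omega$ with all zeros of $f$ in its interior. By Hurwitz's theorem, $f_\nu$ has a zero $w_\nu\in\Omega$ for large $\nu$. At this point $x=gy$, so $|g(w_\nu)|=\varrho(1+o(1))$. We also have $Tx=g\,Ty$ there, so $g(w_\nu)$ is bounded by \eqref{eq:limit} and \eqref{eq:xy}. Hence $\varrho$ is bounded, and along a subsequence $g$ converges on $\Omega$ to a constant $\lambda$.

By \eqref{eq:division}, $r_\nu$ converges uniformly on the boundary of $\Omega$. By the maximum principle, it converges inside $\Omega$ to an analytic function $r$, and $Fa-\lambda b=fr$. Since all zeros of $f$ are inside $\Omega$, the polynomial $f$ divides $Fa-\lambda b$. This contradicts Lemma~\ref{lem:div}.
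\end{proof}

\subsection{Proof of Theorem~\ref{thm:phase}}

\begin{proof}
Since $u^Tv=1$, the eigenvalues of $L$ are $\mu$, repeated $n-1$ times, and $\mu^{1-n}$. On $\cD$ we have $|\arg\mu|\le\arcsin(1/n)\le\pi/(2n)$. Hence $L\in\cL_n$. Also $\det L=1$, so $\theta(L)=0$, and $L(0)=I$.

For any $a\in\mC^n$, the polynomial $u^Ta$ in $w$ has a zero with $|w|\le1$. Indeed, it vanishes at $0$ if $a_1=0$, and otherwise the product of its roots has modulus one. Thus, for every $a$ there is a point $z$ such that
\begin{equation}\label{eq:eig}
L(z)a=\mu(z)a,\qquad \tfrac14\le|z|\le\tfrac34 .
\end{equation}

Next, let $\phi(Z)\le\varepsilon<\pi/2$, and write $Z(0)=P+jX$ with $P,X$ Hermitian. Then $\pm X\preceq(\tan\varepsilon)P$. The function $e^{j(\pi/2-\varepsilon)}Z$ is accretive, and its real part at $0$ is at most $2(\sin\varepsilon)P$. Lemma~\ref{lem:harnack}(i) gives
\begin{equation}\label{eq:small}
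\|Z(z)-P\|\le\big(\tan\varepsilon+2h(z)\sin\varepsilon\big)\|P\| .
\end{equation}

Suppose that there is a sequence of factorizations $L=Z_1Z_2Z_3Z_4$ with $\max_i\phi(Z_i)\to0$. All limits below are along subsequences, and are uniform for $|z|\le3/4$. Put
\[
Y=Z_3Z_4,\qquad \tilde Y=Z_2^{-1}Z_1^{-1}.
\]
Then $Y=\tilde YL$ and $Y(0)=\tilde Y(0)$. Let $r$ be the spectral radius of this common value.

Balance the positive definite matrices $\re Z_3(0)$ and $\re Z_4(0)$. That is, choose an invertible $S$ with
\[
S(\re Z_3(0))S^*=S^{-*}(\re Z_4(0))S^{-1}=\Sigma,
\]
where $\Sigma$ is positive diagonal. Applying \eqref{eq:small} to $SZ_3S^*$ and $S^{-*}Z_4S^{-1}$ yields $SYS^{-1}=\Sigma^2+o(\|\Sigma\|^2)$. Hence $r/\|\Sigma\|^2\to1$. The same argument applies to $\tilde Y$, and we obtain
\[
SYS^{-1}/r\to\Lambda,\qquad \tilde S\tilde Y\tilde S^{-1}/r\to\tilde\Lambda,
\]
where $\Lambda,\tilde\Lambda$ are constant nonnegative diagonal matrices of norm one.

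Fix a small closed disc about $1$ that contains no other eigenvalue of $\Lambda$ or $\tilde\Lambda$. Let $\Pi$ be the Riesz projection of $Y(0)/r$ for this disc. Then $S\Pi S^{-1}$ converges to the spectral projection of $\Lambda$ at $1$, and likewise for $\tilde S$ and $\tilde\Lambda$. In particular $\Pi\ne0$ eventually, and
\begin{equation}\label{eq:proj}
S\Pi(Y/r-I)S^{-1}\to0,\quad \tilde S\Pi(\tilde Y/r-I)\tilde S^{-1}\to0 .
\end{equation}

Choose a basis of the range of $\Pi$ that is orthogonal for both inner products $x^*S^*Sy$ and $x^*\tilde S^*\tilde Sy$. Let $a$ be its first vector, and let $\chi$ be the corresponding coordinate functional. Then $\chi(a)=1$, and for $x$ in the range of $\Pi$,
\[
|\chi(x)|\le\min\left\{\frac{\|Sx\|}{\|Sa\|},\ \frac{\|\tilde Sx\|}{\|\tilde Sa\|}\right\}.
\]
By \eqref{eq:proj}, both $\chi(\Pi Y(z)a)/r$ and $\chi(\Pi\tilde Y(z)a)/r$ tend to $1$.

At the point $z$ supplied by \eqref{eq:eig} for this $a$, we have $Y(z)a=\mu(z)\tilde Y(z)a$. Hence $\mu(z)\to1$ along these points. This contradicts $|\mu(z)-1|=|z|/n\ge1/(4n)$.
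\end{proof}

\end{document}
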